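# Random-Effect Bandits with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal Bayes regret of a random-effect bandit in which neither the distribution of the arm means nor that of the noise is known. For every additive noise law, the optimal $n$-round Bayes regret is $(\rho/(2I)+o(1))\log^2 n$. Here $I$ is the Fisher information of the noise and $\rho$ is an explicit functional of the prior. One anytime algorithm attains this constant without knowing either distribution, and with no moment or smoothness assumption on the noise. When each arm also has its own random noise scale, a phase transition occurs at the second moment. With finite variance, the algorithm again matches the Bayes-optimal policy in the leading constant. With only $p\in(1,2)$ moments, the best achievable rate is $n^{2/p-1}$ up to logarithmic factors, although an agent that knows the noise law still has regret $O(\log^2 n)$.

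## 1 INTRODUCTION

In a stochastic multi-armed bandit (Lai and Robbins, 1985), an agent repeatedly pulls one of $K$ arms and learns their means from noisy rewards. A Bayesian agent starts with two pieces of side information: the prior of the arm means and the law of the noise. In practice, neither is usually available.

Zhu and Kveton (2022) proposed *random-effect bandits* for this situation. The arm means are drawn i.i.d. from an unknown distribution, and the model asks only for finite second moments. Their $\tilde O(\sqrt n)$ Bayes regret bounds need much more, namely Gaussian or bounded sub-Gaussian distributions with known variance parameters. They also leave a matching lower bound open. The basic question about the model therefore remains: *how much Bayes regret does an agent lose by knowing neither distribution?*

Half of the answer is classical. For rewards in a *known one-parameter exponential family*, Lai (1987) found the optimal Bayes regret $(c+o(1))\log^2 n$ and attained it without the prior; see also Kaufmann (2018). Atsidakou et al. (2023) proved finite-time $O(\log^2 n)$ bounds for Gaussian and Bernoulli bandits. To our knowledge, the optimal constant for general additive noise has not been determined, even when the noise law is given.

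In estimation, the other half is also classical. A shift can be estimated as efficiently with an unknown error density as with a known one (Stein, 1956; Stone, 1975). We prove the counterpart for Bayes regret and show where it fails.

We make three contributions. First, we find the optimal coefficient of $\log^2 n$ for every additive noise law, with no regularity condition. Second, we design an algorithm, ReBet, that attains this coefficient without knowing the prior, the noise law or the horizon. Third, we let the noise scale vary across arms. An unknown noise law then costs nothing to first order under a second moment, and has a polynomial cost under any lower moment. ReBet attains the optimal exponent without knowing which moments exist.

## 2 RANDOM-EFFECT BANDITS

The number of arms $K\ge2$ is fixed. The $i$-th pull of arm $k$ returns
$$r_{k,i}=\mu_k+\sigma_k e_{k,i}. \tag{1}$$
The $\mu_k$ are i.i.d. with distribution function $G$, which has a finite mean and a bounded density $g$. The $e_{k,i}$ are i.i.d. copies of $e\sim P$. The means, scales and noises are independent. We study two models.

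- **(C) Common scale.** All $\sigma_k$ equal $1$, and $P$ is an arbitrary probability law on $\mathbb R$. If $P$ has no mean, $\mu_k$ is read as a location.
- **(V) Varying scale.** The $\sigma_k$ are i.i.d. from a law $H$ with a density supported in some $[\sigma_-,\sigma_+]\subset(0,\infty)$. The law $P$ has mean zero and no atoms.

In (C) we put $\sigma_-=\sigma_+=1$. The agent knows only $K$ and which model applies.

Let $\Delta_k=\max_l\mu_l-\mu_k$, and let $n_k$ be the number of pulls of arm $k$ in $n$ rounds. The *Bayes regret* is $R_n=\mathbb E\sum_k\Delta_kn_k$. Our benchmark $R_n^*$ is the infimum of $R_n$ over all policies, including those that depend on $n$, $G$, $H$ and $P$. The prior enters our results through
$$\rho=K(K-1)\int g(y)^2G(y)^{K-2}\,dy .$$

We write $D_{k,N}$ for the Kolmogorov distance between the reward law of arm $k$ and the empirical law of its first $N$ rewards. We write $V(f)=\int|f'|$ and $x\wedge y=\min\{x,y\}$. Positive constants $c,C$ may change from line to line. They may depend on $K,G,H,P$ and on fixed tolerances, but not on $n$ or the realized $(\mu_k,\sigma_k)$. The standard facts that we use are in Appendix D.

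## 3 MODEL ESTIMATION

This section describes how we estimate and compare arms. Probabilities are conditional on all $(\mu_k,\sigma_k)$. The propositions are proved in Appendix B.

### 3.1 Effective Variance

Let $\Psi$ be the space of smooth functions on $\mathbb R$ whose derivative has compact support. The *effective variance* is
$$v=\begin{cases}\inf\{\mathbb E\psi(e)^2:\ \psi\in\Psi,\ \mathbb E\psi'(e)=1\}&\text{in (C)},\\ \inf\{\mathbb E\psi(e)^2:\ \psi\in\Psi,\ \mathbb E\psi'(e)=1,\ \mathbb E[e\psi'(e)]=0\}&\text{in (V)}.\end{cases}\tag{2}$$
It is always finite. In (V), this holds because the two constraint functionals are linearly independent when $P$ is not a point mass.

In (C), Fact 4 gives $v=1/I(P)$. Here $I(P)=\int f'^2/f$ if $P$ has an absolutely continuous density $f$, and $I(P)=\infty$ otherwise. In (V), the extra constraint accounts for the unknown scale. It costs nothing when $P$ is symmetric, because $\psi$ can then be taken odd.

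### 3.2 Estimating $\mu_k$

Let $\hat\mu_{k,j}$ be the following function of the first $2^j$ rewards of arm $k$.

**(a)** In (C), it is the root $m$ of $\sum_i\arctan(r_{k,i}-m)=0$. Moving a constant from $e$ to all $\mu_k$ changes neither the regret nor $\rho$ nor $v$. So in (C) we assume that $\mathbb E\arctan(e)=0$.

**(b)** In (V), it is a median of the means of $B_j=\lceil\sqrt j\rceil$ disjoint blocks of $\lfloor2^j/B_j\rfloor$ rewards.

A third estimator needs $P$, and we use it only to bound $R_n^*$ in (V).

**(c)** Choose $m\in\mathbb R$ and $s>0$ so that the Kolmogorov distance between the law of $m+se$ and the empirical law is at most twice its infimum. Return $m$.

For $0<x\le1$, define
$$S_n(x)=\sum_{j:\,2^j\le2n}2^j\max_k\mathbb P(|\hat\mu_{k,j}-\mu_k|>x).$$

**Proposition 1.** *For (a) and (c), $S_n(x)\le Cx^{-2}$. For (b), if $\mathbb E|e|^p<\infty$ with $p\in(1,2]$, then $S_n(x)\le Cx^{-p/(p-1)}\sqrt{\log n}$.*

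These estimators need not be efficient. Efficiency comes from the test below.

### 3.3 Comparing Two Arms

Fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $\Psi$ for the norm $\sup|\psi(x)|+\sup(1+|x|)|\psi'(x)|$. The *bets* of epoch $j$ are
$$\Phi_j=\{2^{-r}\psi_i:\ 1\le i\le j,\ 0\le r\le j\}.$$
Let $\mathcal B=\{1\}$ in (C) and $\mathcal B=(0,\infty)$ in (V).

The test $(k,l,N,j)$ compares the first $N$ rewards of a *challenger* $k$ with the first $L=2^j$ rewards of a *leader* $l$. Write $\hat\mu=\hat\mu_{l,j}$. A pair $(d,b)\in[0,\infty)\times\mathcal B$ represents the hypothesis that $b(r_{k,i}-\hat\mu-d)$ has the law of a fresh reward of the leader minus $\hat\mu$. Informally, it says that the challenger is better by $d$. Define
$$h(d)=\log\big(1+L(d\wedge1)^2\big)+4\log(j+1),$$
$$U_\phi(d)=\frac1L\sum_{i=1}^L\exp\phi(r_{l,i}-\hat\mu)+V(\exp\phi)\sqrt{h(d)/L},$$
$$Z(d,b)=\max_{\phi\in\Phi_j}\Big\{\sum_{i=1}^N\phi\big(b(r_{k,i}-\hat\mu-d)\big)-N\log U_\phi(d)\Big\}.$$
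The test **rejects** if $Z(d,b)\ge h(d)$ for all $d\ge0$ and all $b\in\mathcal B$.

The first guarantee is that a better challenger is rarely rejected.

**Proposition 2.** *Let $\eta\le1/(8+8\sigma_+/\sigma_-)$, $\delta\in(0,1]$ and $\mu_k-\mu_l\ge\delta/4$. Then*
$$\mathbb P\big(|\hat\mu_{l,j}-\mu_l|\le\eta\delta\ \text{ and test }(k,l,N,j)\text{ rejects for some }N\big)\le\frac{C}{j^22^j\delta^2}.$$

The second guarantee is deterministic. It says when a worse challenger must be rejected.

**Proposition 3.** *For every $\bar v>v$, there are $\eta,\Delta_0\in(0,1)$ and $C$ such that the following holds for all large $n$. Let $\Delta=\mu_l-\mu_k>0$ and $\delta=\Delta\wedge1$. Suppose that $\delta^{-2}\log^{3/4}n\le2^j\le n$, and that $|\hat\mu_{l,j}-\mu_l|$, $D_{l,2^j}$ and $D_{k,N}$ are at most $\eta\delta$. Then test $(k,l,N,j)$ rejects if either*

1. *$N\ge C\delta^{-2}\log n$, or*
2. *$\Delta\le\Delta_0$ and $N\ge2\bar v\sigma_k^2\Delta^{-2}\big(\log(1+n\Delta^2)+\log^{3/4}n\big)$.*

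## 4 ALGORITHM

ReBet, which stands for random-effect betting, runs in epochs and keeps all past rewards.

**Algorithm 1: ReBet.** Set $\ell\leftarrow1$. For $j=1,2,\dots$:

1. Pull the leader $\ell$ until it has $2^j$ rewards.
2. For each $k\ne\ell$: while arm $k$ has $N<2^j$ rewards and test $(k,\ell,N,j)$ does not reject, pull arm $k$.
3. Among the arms with $2^j$ rewards, let $\ell$ be one with the largest $\hat\mu_{k,j}$.

The leader is the arm being exploited, so its large sample comes almost for free. The test uses this sample in place of the unknown noise law.

### 4.1 Related Algorithm Designs

ReUCB (Zhu and Kveton, 2022) pools the arms to estimate the mean of the prior. ReBet instead transfers the shape of the noise from one arm to the others.

Challenging a leader goes back to Lai and Robbins (1985). Baransi et al. (2014) and Chan (2020) calibrate such comparisons with subsamples of the leader. Chan's policy is optimal on each fixed instance of an unspecified exponential family. Ramdas (2026) obtains fixed-instance optimality in product models from two-arm e-processes. His construction uses a heavily sampled comparison arm and a countable family of bets, and our test shares both features. These fixed-instance results do not determine the Bayes regret, whose leading term comes from gaps that shrink polynomially in $n$.

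Our statistic is an empirical form of the Donsker–Varadhan formula. Thresholds of the type $\log(n\Delta^2)$ appear in Lai (1987) and Auer and Ortner (2010). Bubeck et al. (2013) used the median of means in heavy-tailed bandits.

When the arms have unrelated laws and no tail bound is known, consistent policies cannot have logarithmic regret (Ashutosh et al., 2021). See Genalti and Metelli (2026) and Gupta et al. (2026) for recent guarantees in that setting. The shared noise law in (1) is what avoids this obstacle.

## 5 REGRET ANALYSIS

Our main results are the following two theorems. Unless stated otherwise, $R_n$ is the Bayes regret of ReBet.

**Theorem 4.** *In model (C), for every $G$ and every noise law $P$,*
$$\lim_{n\to\infty}\frac{R_n}{\log^2n}=\lim_{n\to\infty}\frac{R_n^*}{\log^2n}=\frac{\rho}{2I(P)} .$$
*In particular, $R_n/R_n^*\to1$ whenever $I(P)<\infty$.*

**Theorem 5.** *In model (V), fix $G$ and $H$, and let $c^*=\rho\,v\,\mathbb E[\sigma_1^2]/2$.*

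1. *For every $P$, $R_n^*/\log^2n\to c^*$.*
2. *If $\mathbb Ee^2<\infty$, then $R_n/\log^2n\to c^*$.*
3. *If $\mathbb E|e|^p<\infty$ for some $p\in(1,2)$, then $R_n=O(n^{2/p-1}\sqrt{\log n})$.*
4. *Let $p\in(1,2)$, and take any policy, which may depend on $n,G,H,p$ but not on $P$. There is a law $P$ with $\mathbb E|e|^p<\infty$ and $v\ge1$ under which the Bayes regret of this policy is at least $n^{2/p-1}/\log n$ for infinitely many $n$.*

### 5.1 Discussion

For Gaussian noise, $1/I(P)$ is the variance and Theorem 4 recovers the constant of Lai (1987). For Laplace noise, and for Student noise with three degrees of freedom, the optimal regret is half that of Gaussian noise with the same variance. For standard Cauchy noise it is $(\rho+o(1))\log^2n$. The same algorithm attains all of these.

ReUCB cannot be given a comparable guarantee under second moments. With fixed variance parameters, its index is $(1-w_k)\bar r_0+w_k\bar r_k$ plus a bonus in $[0,C\sqrt{\log n}]$. Here $\bar r_k$ is the sample mean of arm $k$, $\bar r_0$ is a convex combination of the sample means, and $w_k\in(0,1)$ increases with the number of pulls.

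With positive probability, arm 1 is best by a margin $c$, $|\mu_1|\le C$, and the running means of all other arms stay in $[-C,C]$. On this event, as long as arm 1 has been pulled once, its index exceeds that of another arm by at most $w_1r_{1,1}+C'\sqrt{\log n}$. One low reward therefore removes it until round $n$. So the Bayes regret of ReUCB is at least $cn\,\mathbb P(e\le-C\sqrt{\log n})$. For the Student noise above, this is of order $n/\log^{3/2}n$.

Theorem 5 explains the role of the second moment. With a common scale, every location functional ranks the arms correctly, so tails do not matter. With varying scales, the ranking depends on where the mean of $P$ lies relative to its bulk. From $n$ observations this can be learned to accuracy about $n^{1/p-1}$. Two arms are that close with probability about $n^{1/p-1}$, and confusing them costs $n\cdot n^{1/p-1}$. The product is $n^{2/p-1}$.

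Our results have limitations. They are asymptotic in $n$ for fixed $K$ and $P$. When $v=0$, the limits say only that the regrets are $o(\log^2n)$, and we make no claim about their ratio. Model (1) excludes rewards whose shape depends on the mean, such as Bernoulli rewards. Finally, the test optimizes over $(d,b)$, and we have not studied its computational cost or empirical performance.

We now prove the theorems.

### 5.2 Proof of the Upper Bounds

We analyze Algorithm 1 with any of the estimators (a)–(c). Fix $\bar v>v$. Take $\eta$ and $\Delta_0$ from Proposition 3, and decrease $\eta$ so that Proposition 2 also applies.

**Pulls of one arm.** Condition on all $(\mu_l,\sigma_l)$. The means are almost surely distinct, and we denote the best arm by $*$. Fix $k\ne*$, and put $\Delta=\Delta_k$, $\delta=\Delta\wedge1$ and $x=\eta\delta/2$. All tests are functions of the reward sequences, whether or not the algorithm runs them. Define
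$$A_j=\{|\hat\mu_{l,j}-\mu_l|\le x\text{ and }D_{l,2^j}\le x\text{ for all }l\},$$
$$E_j=\{\text{no test }(*,l,N,j)\text{ with }\Delta_l\ge\Delta/4\text{ rejects}\}.$$
Call epoch $j$ *late* if $2^j\delta^2\ge4\log^{3/4}n$. Call a late epoch *good* if $A_{j-1}\cap E_{j-1}\cap A_j$ holds.

The leader of a good epoch $j$ has gap at most $\Delta/2$. To see this, consider epoch $j-1$. Either its leader has gap below $\Delta/4$, or $E_{j-1}$ ensures that arm $*$ is pulled up to $2^{j-1}$ rewards. In both cases, step 3 has a candidate with gap at most $\Delta/4$. On $A_{j-1}$, the selected arm has gap at most $\Delta/4+2x\le\Delta/2$.

So in a good epoch, arm $k$ is a challenger and trails the leader by at least $\Delta/2$. If $k$ is the second-best arm, the leader is $*$. Define
$$N_k=\begin{cases}2\bar v\sigma_k^2\Delta^{-2}\big(\log(1+n\Delta^2)+\log^{3/4}n\big)&\text{if $k$ is second best and }\Delta\le\Delta_0,\\ C\delta^{-2}\log n&\text{otherwise.}\end{cases}$$
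Step 2 is reached within $n$ rounds only if $2^j\le n$. By Proposition 3, an arm $k$ that has $N$ rewards is pulled in a good epoch only if $N<N_k$ or $D_{k,N}>x$. By Fact 1, the expected number of $N\ge1$ with $D_{k,N}>x$ is at most $x^{-2}$.

The epochs that are not late contribute at most $4\delta^{-2}\log^{3/4}n$ pulls in total. A late epoch that is not good contributes at most $2^j$ pulls, and it starts only if $2^j\le2n$. By Fact 1 and Proposition 2, the expected contribution of these epochs is at most
$$CS_n(x)+C\sum_j2^j\exp(-2^{j+1}x^2)+C\sum_j\frac{1}{j^2\delta^2}\le CS_n(x)+C\delta^{-2}.$$
Altogether,
$$\mathbb E[n_k\mid\mu,\sigma]\le N_k+C\delta^{-2}\log^{3/4}n+CS_n(\eta\delta/2).\tag{3}$$

**Averaging over the prior.** We use three properties of the gaps.

- Each $\Delta_k$ has a finite mean and a bounded density on $(0,\infty)$.
- The probability that $\Delta_k\le z$ and $k$ is neither best nor second best is at most $Cz^2$.
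- The gap of the second-best arm has density $q(z)=K(K-1)\int g(y+z)g(y)G(y)^{K-2}dy$. Translation is continuous in $L^1$ and $g$ is bounded, so $q(z)\to\rho$ as $z\to0$.

Suppose first that $S_n(x)\le Cx^{-2}\sqrt{\log n}$. By Proposition 1, this covers (a), (c), and (b) with finite variance.

Gaps below $n^{-1/2}$ contribute $O(1)$ to the regret, because $n_k\le n$. For larger gaps we use (3). By the first property, $\mathbb E[\Delta\delta^{-2};\Delta>n^{-1/2}]=O(\log n)$. Hence $S_n$ and all terms with $\log^{3/4}n$ contribute $O(\log^{7/4}n)$. By the first two properties, the second case of $N_k$ contributes $O(\log n)$. The scales are independent of the means, so what remains is
$$2\bar v\,\mathbb E[\sigma_1^2]\int_{n^{-1/2}}^{\Delta_0}q(z)\frac{\log(1+nz^2)}{z}\,dz\le\Big(\frac12+o(1)\Big)\bar v\,\mathbb E[\sigma_1^2]\sup_{z\le\Delta_0}q(z)\,\log^2n .$$
Letting $\Delta_0\downarrow0$ and $\bar v\downarrow v$ gives
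$$\limsup_{n\to\infty} R_n/\log^2n\le\rho\,v\,\mathbb E[\sigma_1^2]/2.$$
This proves the upper bounds in Theorem 4 and in parts 1 and 2 of Theorem 5.

For part 3, let $z_0=n^{-(p-1)/p}$. Gaps below $z_0$ contribute $O(nz_0^2)$. By (3) and Proposition 1, the other gaps contribute at most
$$O(\log^2n)+C\sqrt{\log n}\,\Big(1+\int_{z_0}^1z^{1-p/(p-1)}dz\Big)=O\big(nz_0^2\sqrt{\log n}\big).$$
Since $nz_0^2=n^{2/p-1}$, the claim follows.

### 5.3 Proof of the Lower Bound on $R_n^*$

There is nothing to prove if $v=0$, so let $v>0$. Take $\beta$, $T_t$ and $\kappa$ from Lemma 7 in Appendix C. In (C), we have $\beta=0$ and $\sigma=1$, and the integrals over $\sigma$ below are omitted. Let $\pi$ be the prior density of the parameter $(\mu,\sigma)$ of one arm. Consider any policy, with Bayes regret $R_n$, and fix $\varepsilon\in(0,1/4)$.

Fix an arm $k$, condition on the parameters of the other arms, and let $y=\max_{l\ne k}\mu_l$. For $z\in[n^{-1/2+\varepsilon},n^{-\varepsilon}]$, put
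$$t=(1+\varepsilon)z,\qquad h=\log(nz^2)\ge2\varepsilon\log n,\qquad N=\lfloor2v(1-\varepsilon)h/t^2\rfloor .$$
We compare two parameters of arm $k$,
$$\theta=(y-\sigma z,\ \sigma),\qquad\theta'=(\mu',\sigma')=\big(y-\sigma z+\sigma T_t(0),\ \sigma\exp(\beta t)\big).$$
Its rewards are distributed as $y-\sigma z+\sigma e$ under $\theta$, and as $y-\sigma z+\sigma T_t(e)$ under $\theta'$.

We have $\mu'=y+\sigma'm(z)$, where $m(z)=\exp(-\beta t)(T_t(0)-z)$ satisfies $m(0)=0$ and $m'(0)=\varepsilon$. Thus, for large $n$, we have $\mu'-y\ge cz$, and the map $(z,\sigma)\mapsto\theta'$ is injective with Jacobian at least $c$.

Let $R(\theta')$ be the conditional regret under $\theta'$. Arm $k$ is then best by at least $cz$, and $N\le n/2$. So $\mathbb P_{\theta'}(n_k\le N)\le CR(\theta')/(nz)$. The event $\{n_k\le N\}$ depends on arm $k$ only through its first $N$ rewards. Lemma 7 therefore gives
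$$\mathbb P_\theta(n_k\le N)\le Cz\exp(-\varepsilon h/2)R(\theta')+N\kappa(t)+C/h.\tag{4}$$

Let $w=\pi(\theta)\wedge\pi(\theta')$, and let $\mathbb E$ now average over the other arms. On $\{n_k>N\}$, arm $k$ costs at least $\sigma z(N+1)$. Since $|d\mu|=\sigma\,dz$,
$$R_n\ge\frac{2v(1-\varepsilon)}{(1+\varepsilon)^2}\sum_k\mathbb E\iint\sigma^2h\,\big(1-\mathbb P_\theta(n_k\le N)\big)\,w\,d\sigma\,\frac{dz}z.\tag{5}$$

We insert (4) into (5) and bound the three resulting terms.

- For the first, use $w\le\pi(\theta')$ and change variables to $\theta'$. It is at most $Cn^{-\varepsilon^2}(\log n)R_n=o(R_n)$.
- For the second, use $\int\sigma^2w\,d\sigma\le C$. It is at most $C\log^2n\int_0^{2n^{-\varepsilon}}\kappa(t)t^{-3}dt=o(\log^2n)$.
- The third is $O(\log n)$.

It remains to evaluate the main term. As functions of $(y,\sigma)$, both $\pi(\theta)$ and $\pi(\theta')$ are compositions of $\pi$ with affine maps that tend to the identity as $z\to0$. They therefore converge to $\pi(y,\sigma)$ in $L^1$. The density of $y$ is bounded, so
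$$\sum_k\mathbb E\int\sigma^2w\,d\sigma\to K\,\mathbb E[g(y)]\,\mathbb E[\sigma_1^2]=\rho\,\mathbb E[\sigma_1^2].$$
Moreover, $\int h\,dz/z=\frac14(1-4\varepsilon)\log^2n$ over our range of $z$. None of these estimates depends on the policy. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we get
$$\liminf_{n\to\infty} R_n^*/\log^2n\ge\rho\,v\,\mathbb E[\sigma_1^2]/2.$$
This completes the proofs of Theorem 4 and of parts 1 and 2 of Theorem 5.

### 5.4 Proof of Part 4 of Theorem 5

We hide part of the mean in rare jumps, as in lower bounds for mean estimation (Bahadur and Savage, 1956; Devroye et al., 2016). For $j\ge1$, let
$$m_j=\lceil\exp(8^j)\rceil,\qquad x_j=(m_j/2^j)^{1/p},\qquad \gamma_j=x_j/(4m_j).$$
For $\xi\in\{0,1\}^{\mathbb N}$, let $J$ equal $\xi_jx_j$ with probability $1/(4m_j)$ for each $j$, and $0$ otherwise. Let $P^\xi$ be the law of
$$e=W+J-\sum_j\xi_j\gamma_j,$$
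where $W\sim\mathcal N(0,1)$ is independent of $J$. This law has mean zero and no atoms. It has a finite $p$-th moment, because $\mathbb EJ^p\le\sum_j2^{-j}$. It has $v\ge1$, because $\mathbb E\psi'(e)=\mathbb E[W\psi(e)]\le(\mathbb E\psi(e)^2)^{1/2}$.

Fix $j$, and write $n=m_j$ and $\gamma=\gamma_j$. Let $\xi$ and $\xi'$ differ only in that $\xi_j=0$ and $\xi'_j=1$. Pair the instance $(\mu_k,\sigma_k)_k$ under $P^\xi$ with the instance $(\mu_k+\sigma_k\gamma,\sigma_k)_k$ under $P^{\xi'}$. Their rewards can be coupled to agree unless jump $j$ occurs. So the two laws of the $n$-round history are within total variation distance $1/4$.

Choose $s>0$ with $\mathbb P(\sigma_2-\sigma_1\ge3s)>0$. Let $\mathcal D$ be the set of instances with
$$\sigma_2-\sigma_1\ge3s,\qquad\mu_1-\mu_2\in[s\gamma,2s\gamma],\qquad\mu_k\le\mu_2\ \text{ for }k\ge3 .$$
In such an instance, every arm other than arm 1 has gap at least $s\gamma$. In the paired instance, arm 1 has gap at least $s\gamma$. The expectations of $n_1$ in the two instances differ by at most $n/4$. So the two regrets sum to at least $3s\gamma n/4$.

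The pairing preserves Lebesgue measure. We integrate over $\mathcal D$ against the minimum of the two prior densities. Substitute $\mu_1=\mu_2+\gamma u$, and use that $g$ is bounded and translation is continuous in $L^1$. As $j\to\infty$, the total mass of this minimum is
$$(1+o(1))\,s\gamma\,\mathbb P(\sigma_2-\sigma_1\ge3s)\int g^2G^{K-2}.$$
Thus, for large $j$ and with $c$ independent of $\xi$,
$$R_n(P^\xi)+R_n(P^{\xi'})\ge cn\gamma^2\ge c\,4^{-j-2}n^{2/p-1}\ge2n^{2/p-1}/\log n .$$

Now draw the $\xi_j$ as independent fair bits. For each large $j$, the event $R_{m_j}(P^\xi)\ge m_j^{2/p-1}/\log m_j$ has probability at least $1/2$. By the reverse Fatou lemma, it occurs for infinitely many $j$ with probability at least $1/2$. Any such $\xi$ proves the claim. ∎

## 6 CONCLUSIONS

We determine the leading term of the optimal Bayes regret in random-effect bandits with arbitrary additive noise. With a common scale, this term can be attained without knowing the prior or the noise law. With varying scales, the same is true under a second moment. Under any lower moment, the cost of an unknown noise law is polynomial, and we find its exponent. Natural next steps are a computationally practical test, finite-time guarantees, and the exact order of the regret when the Fisher information is infinite.

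## A Growth of the Bets

For $\sigma\in[\sigma_-,\sigma_+]$, $u\in\mathbb R$ and $b\in\mathcal B$, put $\omega=(u,b-1)$ and
$$\Gamma(\phi;\sigma,\omega)=\mathbb E\,\phi\big(\sigma(be-u)\big)-\log\mathbb E\exp\phi(\sigma e).$$

**Lemma 6.** *For every $v'>v$, there are $M\in\mathbb N$ and $c_0\in(0,1)$ with the following property. Let $\sigma\in[\sigma_-,\sigma_+]$, $\omega\ne0$ and $a=|\omega|\wedge1$. Then some $\phi=2^{-r}\psi_i$, with $i\le M$, $r\ge0$ and $a/2\le2^{-r}\le a/c_0$, satisfies*
$$\Gamma(\phi;\sigma,\omega)\ge c_0a^2,\qquad\text{and also}\qquad\Gamma(\phi;\sigma,\omega)\ge\frac{u^2}{2v'}\ \text{ if }|\omega|\le c_0.$$

*Proof.* **Small $\omega$.** Let $\omega=(u,w)$ range over $\mathbb R\times\{0\}$ in (C) and over $\mathbb R^2$ in (V). Define
$$Q(\psi;\sigma,\omega)=\sigma\,\mathbb E[(we-u)\psi'(\sigma e)]-\tfrac12\operatorname{Var}\psi(\sigma e).$$
Each $\psi\in\Psi$ is bounded, and $\psi''$ has compact support. Taylor expansion therefore gives
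$$\Gamma(\lambda\psi;\sigma,\lambda\omega)=\lambda^2Q(\psi;\sigma,\omega)+O(\lambda^3)\quad\text{as }\lambda\downarrow0,\tag{6}$$
uniformly in $\sigma$ and in $|\omega|\le2$.

Take $v''\in(v,v')$ and a function $\chi$ that is feasible in (2) with $\mathbb E\chi(e)^2\le v''$. The choice $\psi(x)=-(u/v'')\chi(x/\sigma)$ gives $Q\ge u^2/(2v'')$. In (V), there is also $\chi_2\in\Psi$ with $\mathbb E\chi_2'(e)=0$ and $\mathbb E[e\chi_2'(e)]=1$. A multiple of $\chi_2(x/\sigma)$ gives $Q\ge cw^2$. Hence, for some $c_1>0$ and all $\omega\ne0$,
$$\sup_{\psi\in\Psi}Q(\psi;\sigma,\omega)>\max\{u^2/(2v'),\ c_1|\omega|^2\}.$$

By density, the supremum can be restricted to the $\psi_i$. Each $Q(\psi_i;\cdot,\cdot)$ is continuous. So on the compact set $[\sigma_-,\sigma_+]\times\{1\le|\omega|\le2\}$, finitely many $\psi_i$ achieve the inequality with a uniform positive margin.

Given a small $\omega$, choose $\lambda=2^{-r}$ with $1\le|\omega|/\lambda\le2$, and apply (6) to $\omega/\lambda$. This proves both claims for $|\omega|\le c_2$, for some $c_2\in(0,1)$.

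**Large $\omega$.** For $|\omega|\ge c_2$ we take $r=0$. It suffices to find $M$ such that $\max_{i\le M}\Gamma(\psi_i;\sigma,\omega)\ge1/M$ for all such $(\sigma,\omega)$. Suppose that this fails at some $(\sigma_M,\omega_M)$ for every $M$. Pass to a subsequence along which $\sigma_M\to\sigma$ and both $u_M$ and $b_M$ converge, possibly to infinite limits. The laws of $b_Me-u_M$ then converge vaguely to a measure $\nu\ne P$, as the following cases show.

- If $b_M\to\infty$, then $\nu=0$, because $P$ has no atoms in (V).
- If $b_M$ is bounded and $|u_M|\to\infty$, then $\nu=0$.
- If $b_M\to0$ and $u_M$ is bounded, then $\nu$ is a point mass, while $P$ has no atoms.
- Otherwise $\nu$ is the image of $P$ under an increasing affine map other than the identity. A nonzero translation preserves no probability law, and a map with $b\ne1$ preserves only a point mass.

So there is $\psi\in C_c^\infty$ with $\int\psi(\sigma x)\,d\nu(x)>\mathbb E\psi(\sigma e)$. A small positive multiple $\phi$ of $\psi$ has $\liminf_M\Gamma(\phi;\sigma_M,\omega_M)>0$. The same holds for some $\psi_i$ close to $\phi$, which is a contradiction. Taking $c_0$ small enough completes the proof. ∎

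## B Proofs of Propositions 1–3

**Proof of Proposition 1.** For (a), the function $m\mapsto\mathbb E\arctan(e-m)$ vanishes at $0$ and has a continuous negative derivative. Its absolute value at $\pm x$ is therefore at least $cx$. The estimating equation is monotone, so Hoeffding's inequality gives
$$\mathbb P(|\hat\mu_{k,j}-\mu_k|>x)\le2\exp(-c2^jx^2).\tag{7}$$

For (c), combine Lemma 6 with Jensen's inequality and Fact 1. They show that the laws of $be-u$ and $e$ are at Kolmogorov distance at least $c(|\omega|\wedge1)$. The fitted law is within $3D_{k,2^j}$ of the true law. Hence $|\hat\mu_{k,j}-\mu_k|\wedge1\le CD_{k,2^j}$, and (7) follows from Fact 1. In both cases, summing (7) gives $S_n(x)\le Cx^{-2}$.

For (b), Fact 3 shows that a block mean errs by more than $x$ with probability $q\le C(B_j/2^j)^{p-1}x^{-p}$. The median errs only if at least half of the blocks do, which has probability at most $(4q)^{B_j/2}$. For $2^j\le2n$, we have $4q\le(L_0/2^j)^{p-1}$ with $L_0=Cx^{-p/(p-1)}\sqrt{\log n}$.

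Choose $j_0$ with $(p-1)B_{j_0}\ge4$. For $j\ge j_0$ and $2^j\ge L_0$, the error probability is at most $(L_0/2^j)^2$. These $j$ contribute at most $2L_0$ to $S_n(x)$, and the others contribute at most $2L_0+2^{j_0}$. ∎

**Proof of Proposition 2.** Let $h_0=h(\delta/8)$. By Fact 1, $D_{l,L}\le\sqrt{h_0/L}$ except with probability $2\exp(-2h_0)$. Condition on rewards of arm $l$ for which this holds and for which $\zeta=\hat\mu-\mu_l$ satisfies $|\zeta|\le\eta\delta$. Put
$$b=\sigma_l/\sigma_k,\qquad d=\mu_k-\mu_l-\zeta+\zeta/b\ \ge\ \delta/8 .$$
The variables $X_i=b(r_{k,i}-\hat\mu-d)$ are i.i.d. copies of $\sigma_le-\zeta$. This is the law of a fresh reward of the leader minus $\hat\mu$.

Since $h(d)\ge h_0$, Fact 1 gives $\mathbb E\exp\phi(X_i)\le U_\phi(d)$ for every $\phi\in\Phi_j$. So $\prod_{i\le N}\big(\exp\phi(X_i)/U_\phi(d)\big)$ is a nonnegative supermartingale in $N$. A rejection requires one of these $j(j+1)$ supermartingales to reach $\exp(h_0)$. By Fact 2, the probability in the proposition is at most
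$$\big(2+j(j+1)\big)\exp(-h_0)\le C/(j^2L\delta^2).\qquad∎$$

**Proof of Proposition 3.** Choose $v'>v$ and $\varepsilon\in(0,1/2)$ with $v'\le(1-\varepsilon)^5\bar v$. Apply Lemma 6, and let $\eta\le\varepsilon$. Fix $d\ge0$ and $b\in\mathcal B$, and put $\zeta=\hat\mu-\mu_l$. Then
$$b(r_{k,i}-\hat\mu-d)=\sigma_l(\tilde be_{k,i}-u),\qquad\tilde b=\frac{b\sigma_k}{\sigma_l},\qquad u=\frac{\tilde b(\Delta+\zeta+d)}{\sigma_k}\ge\frac{(1-\varepsilon)\tilde b(\Delta+d)}{\sigma_k}.$$
Let $\omega=(u,\tilde b-1)$ and $a=|\omega|\wedge1$. Treating $\tilde b\ge1/2$ and $\tilde b<1/2$ separately, we get $a\ge c((\Delta+d)\wedge1)$. In particular, $La^2\ge c\log^{3/4}n$.

Let $\phi=2^{-r}\psi_i$ be the bet that Lemma 6 gives for $(\sigma_l,\omega)$, and write $\Gamma=\Gamma(\phi;\sigma_l,\omega)$. For large $n$, we have $i\le M\le j$ and $2^{-r}\ge a/2\ge1/L$. So $\phi\in\Phi_j$.

The total variations and Lipschitz constants of $\phi$ and $\exp\phi$ are at most $Ca$, and $\exp\phi\ge c$. Fact 1 gives
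$$Z(d,b)/N\ge\Gamma-Ca\big(\eta\delta+\sqrt{h(d)/L}\big).$$
Here $\delta\le Ca$. Moreover,
$$\frac{h(d)}{La^2}\le\frac{\log(1+CLa^2)+4\log(j+1)}{La^2}\to0$$
uniformly as $n\to\infty$. Since $\Gamma\ge c_0a^2$, for small $\eta$ and large $n$ we obtain
$$Z(d,b)\ge(1-\varepsilon)N\Gamma.\tag{8}$$

In case 1, we have $\Gamma\ge c\delta^2$ and $h(d)\le2\log n$. So (8) gives $Z(d,b)\ge h(d)$ when $C$ is large.

In case 2, let $\bar h=\log(1+n\Delta^2)+\log^{3/4}n\ge1$. For large $n$,
$$h(d)\le\bar h+2\log\big(1+(d\wedge1)/\Delta\big)\le\bar h+2(d\wedge1)/\Delta .$$
If $|\omega|\le c_0\wedge\varepsilon$, then $\tilde b\ge1-\varepsilon$ and $\Gamma\ge(1-\varepsilon)^4(\Delta+d)^2/(2v'\sigma_k^2)$. So (8) gives $Z(d,b)\ge\bar h(1+d/\Delta)^2\ge h(d)$.

Otherwise $\Gamma\ge c$, and (8) gives $Z(d,b)\ge c\bar h/\Delta^2\ge\bar h+2/\Delta\ge h(d)$, provided that $\Delta_0$ is small. Since $(d,b)$ was arbitrary, the test rejects. ∎

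## C A Testing Bound Without Regularity

For $\beta\in\mathbb R$, let $T_t(x)=\exp(\beta t)x+(\exp(\beta t)-1)/\beta$, with $T_t(x)=x+t$ when $\beta=0$. Let $P_t$ be the law of $T_t(e)$.

Finite Fisher information does not make $\mathrm{KL}(P\|P_t)$ finite, and a single observation may rule out $P_t$. The next lemma shows that such observations are rare on average over $t$. The tool is the classical second-difference square function of Marcinkiewicz.

**Lemma 7.** *Let $v>0$. There are $\beta\in\mathbb R$, equal to $0$ in (C), and a function $\kappa\ge0$ with $\int_0^\infty\kappa(t)t^{-3}dt<\infty$, such that the following holds. For each $\varepsilon\in(0,1)$, all sufficiently small $t>0$, all $h>0$, all $N\le2v(1-\varepsilon)h/t^2$, and all measurable $A:\mathbb R^N\to[0,1]$,*
$$\int A\,dP^{N}\le\exp\big((1-\varepsilon/2)h\big)\int A\,dP_t^{N}+N\kappa(t)+\frac{C}{\varepsilon^2h}.$$

*Proof.* **Reduction to a translation.** We first find $\beta$ such that
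$$\big|\mathbb E[(1+\beta e)\psi'(e)]\big|\le v^{-1/2}\big(\mathbb E\psi(e)^2\big)^{1/2}\quad\text{for all }\psi\in\Psi.\tag{9}$$
In (C), this is (2) with $\beta=0$. In (V), the functional $\mathbb E\psi'(e)$ obeys this bound on the kernel of $\mathbb E[e\psi'(e)]$. By the Hahn–Banach theorem, it extends from the kernel to $\Psi$ with the same bound. The extension differs from $\mathbb E\psi'(e)$ by a multiple of $\mathbb E[e\psi'(e)]$, which gives (9).

If $\beta=0$, Fact 4 shows that $P$ has a density $f$ whose root $s=\sqrt f$ lies in the Sobolev space $H^1$, with $4\|s'\|_2^2\le1/v$.

If $\beta\ne0$, replace an observation $x$ by $\beta^{-1}\log|1+\beta x|$ together with the sign of $1+\beta x$. This map is one-to-one off the null set $\{-1/\beta\}$. It turns $T_t$ into translation by $t$ on two copies of $\mathbb R$. It also turns $(1+\beta x)\psi'(x)$ into the ordinary derivative. Fact 4 on each copy gives an absolutely continuous density $f$. Integration by parts in (9) then gives $\int f'^2/f\le1/v$, where integrals run over both copies.

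In either case, we now compare $f(x)$ with $f(x-t)$, where $s=\sqrt f\in H^1$ and $4\|s'\|_2^2\le1/v$.

**Large likelihood ratios.** Write $s_t(x)=s(x-t)$. Let $\mathcal E_t=\{s_t<s/4\}$ and $\kappa(t)=\int_{\mathcal E_t}f$. Since $s_{2t}\ge0$, we have $s_{2t}-2s_t+s\ge s/2$ on $\mathcal E_t$. By Plancherel's theorem,
$$\kappa(t)\le4\|s_{2t}-2s_t+s\|_2^2=64\int|\hat s(\xi)|^2\sin^4(\xi t/2)\,d\xi .$$
Because $\int_0^\infty\sin^4(\xi t/2)t^{-3}dt=C\xi^2$, we get $\int_0^\infty\kappa(t)t^{-3}dt\le C\|s'\|_2^2<\infty$.

**The remaining likelihood ratios.** Take expectations under $f$, and put $u=s_t/s-1$. Let $Y=-2\log(1+u)$ off $\mathcal E_t$, and $Y=0$ on $\mathcal E_t$. For $u\ge-3/4$, we can write $-2\log(1+u)=-2u+u^2k(u)$, where $k$ is bounded and $k(u)\to1$ as $u\to0$.

Since $-2u>0$ on $\mathcal E_t$,
$$\mathbb E[-2u;\mathcal E_t^c]\le\mathbb E[-2u]=\|s_t-s\|_2^2\le t^2/(4v).$$
Next, $(s_t-s)^2/t^2\to s'^2$ in $L^1$, and $u\to0$ pointwise on $\{s>0\}$. Dominated convergence gives $\mathbb E[u^2k(u);\mathcal E_t^c]\le(1+o(1))t^2/(4v)$. Also $|Y|\le C|u|$. Therefore
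$$\mathbb EY\le(1+o(1))\frac{t^2}{2v},\qquad\mathbb EY^2\le Ct^2 .$$

For small $t$, the sum of $N$ independent copies of $Y$ has mean at most $(1-3\varepsilon/4)h$ and variance at most $Ch$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)h$ with probability at most $C/(\varepsilon^2h)$. Some observation falls in $\mathcal E_t$ with probability at most $N\kappa(t)$. Outside these two events, the likelihood ratio of $P^N$ to $P_t^N$ is at most $\exp((1-\varepsilon/2)h)$. The lemma follows. ∎

## D Some Facts

**Fact 1** (Massart, 1990). For every reward law, $\mathbb P(D_{k,N}>x)\le2\exp(-2Nx^2)$. In addition, integration by parts gives $|\int f\,dF_1-\int f\,dF_2|\le V(f)\sup|F_1-F_2|$ for $f\in\Psi$ and distribution functions $F_1,F_2$.

**Fact 2** (Ville's inequality). A nonnegative supermartingale that starts at $1$ ever reaches level $a$ with probability at most $1/a$.

**Fact 3** (von Bahr and Esseen, 1965). For independent centered $X_i$ and $p\in[1,2]$, we have $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$.

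**Fact 4** (Huber, 1981, Chapter 4, Theorem 4.2). Consider the supremum of $(\int\psi'dP)^2/\int\psi^2dP$ over $\psi\in C_c^1$ with $\int\psi^2dP>0$. It is finite if and only if $P$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral. By mollification and cutoff, $C_c^1$ can be replaced by $C_c^\infty$ or by $\Psi$. When the integral is finite, $\sqrt f\in H^1$ and $4\|(\sqrt f)'\|_2^2=\int f'^2/f$.
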